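# Sharp step-size thresholds for shrinking projection algorithms with monotone mappings and asymptotically strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the step sizes $\lambda_n$ may tend to zero in shrinking projection algorithms for a common solution of two problems: a monotone $L$-Lipschitz variational inequality, and the fixed point problem of a continuous asymptotically $\kappa$-strict pseudocontractive mapping in the intermediate sense. The steps stay uniformly below $(1-\kappa)/L$, and a ball containing a solution is given. Ge's algorithm with variable coefficients converges strongly to the nearest solution if $\sum\lambda_n^2=\infty$ and the asymptotic errors of the mapping are $o(\lambda_n^2)$. If its cut is replaced by two cuts, one for each problem, then $\sum\lambda_n/\log(n+1)=\infty$ suffices, with no rate imposed on the errors. For nonincreasing steps in an infinite-dimensional Hilbert space, each condition is also necessary for convergence on all problems, even with nonexpansive mappings. If the fixed point cut is omitted on suitable long stretches, the necessary and sufficient condition becomes $\sum\lambda_n=\infty$.

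**Mathematics Subject Classification:** 47H09; 47J20; 47J25.

**Keywords:** shrinking projection method, variational inequality, fixed point, variable coefficients, vanishing step sizes

## 1 Introduction

Consider a nonempty closed convex subset $C$ of a real Hilbert space $H$, with metric projection $P_C$. Suppose that $A:C\to H$ is monotone and $L$-Lipschitz continuous:

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le L\|x-y\|,\qquad \forall x,y\in C.$$

The associated variational inequality has the solution set

$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$

Following Sahu, Xu and Yao [1], we call $S:C\to C$ asymptotically $\kappa$-strict pseudocontractive in the intermediate sense if

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n\tag{1.1}$$

for all $x,y\in C$ and $n\ge1$, where $\kappa\in[0,1)$ and $\gamma_n,c_n\ge0$ tend to zero. For nonexpansive $S$ we take $\kappa=\gamma_n=c_n=0$ unless stated otherwise. The problem is to find a point of $\Gamma=F(S)\cap\Omega$, where $F(S)$ is the fixed point set of $S$.

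For nonexpansive $S$, Nadezhkina and Takahashi [2] solved this problem by combining the hybrid projection method with the extragradient method of Korpelevich [3]. Their step sizes are bounded away from zero. Ceng and Yao [4] treated the class (1.1) with vanishing steps, but their conclusion is conditional.

**Theorem A** (see [4, Theorem 3.1]). *Let $S$ be uniformly continuous and satisfy (1.1), let $(I-A)(C)\subset C$, and let $\Gamma$ be nonempty and bounded. Under the boundedness and parameter assumptions of [4], which include $\lambda_n\to0$, the hybrid iterates $x_n$ of [4] converge strongly to $P_\Gamma x_1$ if and only if $\liminf_n\langle Ax_n,y-x_n\rangle\ge0$ for all $y\in C$.*

Ge [5] removed the last condition and the boundedness assumptions. He used shrinking sets, as in Takahashi, Takeuchi and Kubota [6], together with a variable coefficient. Starting from $x_1\in C$ and $C_0=C$, his algorithm is

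$$\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\qquad t_n=P_C(x_n-\lambda_nAy_n),\\
z_n=(1-\alpha_n-\hat\beta_n)x_n+\alpha_nt_n+\hat\beta_nS^nt_n,\\
C_n=\{z\in C_{n-1}:\|z_n-z\|^2\le\|x_n-z\|^2-(\alpha_n-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2+\theta_n\},\\
x_{n+1}=P_{C_n}x_1,
\end{cases}\tag{1.2}$$

where $\hat\beta_n=\beta_n/(1+\|x_n-x_1\|^2)$ and $\theta_n=\beta_n(2\gamma_n(1+r_0^2)+c_n)$. Here $a\in(\kappa,1)$, $b\in(0,1-a)$, $\alpha_n\in(a,1)$ and $\beta_n\in(b,1-a)$. We always assume $\alpha_n+\beta_n\le1$, so that $z_n$ is a convex combination.

**Theorem B** (see [5, Theorem 3.1]). *Let $S$ be uniformly continuous and satisfy (1.1), and let $\Gamma$ contain a point within distance $r_0$ of $x_1$. If $b/L<\lambda_n<(1-a)/L$ for all $n$, then the iterates of (1.2) converge strongly to a point of $\Gamma$.*

Theorem B gains an unconditional conclusion by giving up the vanishing steps of Theorem A. A positive lower bound on the steps is also customary in the general theory of hybrid methods; see, for example, [7, Theorem 5.3]. This leaves two questions.

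1. How fast may $\lambda_n$ tend to zero in (1.2)?
2. Does the answer depend on how the two problems are combined in the sets $C_n$?

For the second question, fix $E\subset\mathbb N$ and consider, again with $C_0=C$,

$$\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\qquad V_n=\{z:\langle Ay_n,z-y_n\rangle\le0\},\\
W_n=\{z:\|S^nx_n-z\|^2\le\|x_n-z\|^2+\kappa\|x_n-S^nx_n\|^2+\vartheta_n\}\quad\text{if }n\in E,\\
W_n=H\quad\text{if }n\notin E,\\
C_n=C_{n-1}\cap V_n\cap W_n,\qquad x_{n+1}=P_{C_n}x_1,
\end{cases}\tag{1.3}$$

where $\vartheta_n=\gamma_n(\|x_n-x_1\|+r_0)^2+c_n$. The cut $V_n$ is of the type used by Iusem and Svaiter [8], and $W_n$ is the usual hybrid cut for (1.1).

For nonincreasing steps $\lambda_n\le(1-a)/L$ in infinite dimensions, we determine exactly when each algorithm solves every problem.

| Algorithm | Necessary and sufficient condition |
|---|---|
| (1.2), on problems with $\gamma_n+c_n=o(\lambda_n^2)$ | $\sum\lambda_n^2=\infty$ |
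| (1.3) with $E=\mathbb N$ | $\sum\lambda_n/\log(n+1)=\infty$ |
| (1.3) with a suitable sparse $E$ | $\sum\lambda_n=\infty$ |

Sufficiency holds in every Hilbert space and does not require monotone steps.

The condition $\sum\lambda_n^2=\infty$ is familiar from the work of Brézis and Lions [9] on the proximal point method. Its sufficiency here follows from a quantitative reading of the proof in [5]. The main contributions are the two counterexamples that establish necessity and the convergence theorems in the last two rows. The logarithm comes from the borderline case of Young's estimate for Stieltjes sums [10]. Its sharpness rests on the Hilbert matrix, the classical example for triangular truncation [11].

## 2 Preliminaries

We use the following conventions.

- The numbers $L>0$, $a$, $b$ and the parameter sequences are fixed, and $0<\lambda_n\le(1-a)/L$.
- A *problem* consists of $C$ and $A$ as above, a continuous $S$ satisfying (1.1) with $\kappa<a$, a point $x_1\in C$, and $r_0>0$ such that $\Gamma_0=\{p\in\Gamma:\|p-x_1\|\le r_0\}$ is nonempty.
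- An algorithm *solves* the problem if $\{x_n\}$ converges strongly to the point of $\Gamma$ nearest to $x_1$.
- We write $t_+=\max\{t,0\}$. The unit vectors of $\ell^2$ are $e_k$, and $\xi(k)=\langle\xi,e_k\rangle$.

For a nonempty closed convex set $K$, a point $o\in H$ and $x=P_Ko$, we have

$$\langle x-o,z-x\rangle\ge0,\qquad \|z-x\|^2\le\|z-o\|^2-\|x-o\|^2,\qquad\forall z\in K.\tag{2.1}$$

The first three lemmas are standard. We include their short proofs.

**Lemma 2.1.** *Let $C=C_0\supset C_1\supset\cdots$ be closed convex sets containing $\Gamma_0$. Put $x_{n+1}=P_{C_n}x_1$, $\tau_n=\|x_n-x_1\|^2$ and $\Delta_n=\tau_{n+1}-\tau_n$. Then*

$$\|x_m-x_n\|^2\le\tau_m-\tau_n\quad(n\le m),\qquad \sum_n\Delta_n\le r_0^2,\tag{2.2}$$

*and $\{x_n\}$ converges strongly to some $x^*$. If $x^*\in\Gamma$, it is the unique point of $\Gamma$ nearest to $x_1$.*

*Proof.* Inequality (2.1) and $\tau_n\le r_0^2$ give (2.2), so $\{x_n\}$ is Cauchy. Its limit is the projection of $x_1$ onto $\bigcap C_n$. Any $p\in\Gamma$ with $\|p-x_1\|\le\|x^*-x_1\|$ belongs to $\Gamma_0\subset\bigcap C_n$, and hence equals $x^*$. ∎

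**Lemma 2.2.** *Let $E$ contain infinitely many pairs of consecutive integers. If $v_n\to x$ in $C$ and $\|v_n-S^nv_n\|\to0$ along $E$, then $Sx=x$.*

*Proof.* Put $X_n=\|S^nv_n-S^nx\|$ and $Y_n=\|v_n-x\|$. By (1.1),

$$X_n^2\le(1+\gamma_n)Y_n^2+\kappa(X_n+Y_n)^2+c_n,$$

so $X_n\to0$. Thus $S^nx\to x$ along $E$. Now pass to the limit in $S(S^nx)=S^{n+1}x$ with $n,n+1\in E$. ∎

**Lemma 2.3.** *Let $x_n\to x^*$ in $C$ and $y_n=P_C(x_n-\lambda_nAx_n)$. Then*

$$\langle Ay_n,x_n-y_n\rangle\ge a\|x_n-y_n\|^2/\lambda_n.\tag{2.3}$$

*If $x^*\notin\Omega$, there is $c_*>0$ such that $\|x_n-y_n\|\ge c_*\lambda_n$ for all large $n$.*

*Proof.* By (2.1),

$$\langle Ax_n-(x_n-y_n)/\lambda_n,\ v-y_n\rangle\ge0,\qquad\forall v\in C.$$

Taking $v=x_n$ and using $L\lambda_n\le1-a$ gives (2.3). If $(x_n-y_n)/\lambda_n\to0$ along a subsequence, then $y_n\to x^*$ along it, and the same inequality gives $x^*\in\Omega$. ∎

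The next lemma bounds the sum of the depths of successive cuts. Inequality (2.2) alone controls only their squares.

**Lemma 2.4.** *Let $K_0\subset H$ be nonempty, closed and convex, let $o\in H$, and put $x_1=P_{K_0}o$. For $1\le n\le N$, let $u_n\in H$, $d_n>0$, and*

$$K_n=\{z\in K_{n-1}:\langle u_n,x_n-z\rangle\ge d_n\}\ne\emptyset,\qquad x_{n+1}=P_{K_n}o.$$

*Put $\tau_n=\|x_n-o\|^2$ and $\omega=\tau_{N+1}-\tau_1$. Suppose that $M>0$ and $\|u_n-u_k\|\le M\sqrt{\tau_{n+1}-\tau_k}$ for $1\le k<n\le N$. Then*

$$\sum_{n=1}^Nd_n\le2\|u_1\|\sqrt\omega+6M\omega.$$

*Proof.* Put $\Delta_n=\tau_{n+1}-\tau_n$ for $n\ge1$, and put $u_0=0$ and $\Delta_0=\|u_1\|^2/M^2$. For $0\le k<n$ and $\tau\ge\tau_n$, the hypothesis gives

$$\|u_n-u_k\|\le M\big(\sqrt{\Delta_k}+\sqrt{\tau-\tau_{k+1}}+\sqrt{\Delta_n}\big).\tag{2.4}$$

Fix $n$. We introduce the $n$th cut gradually. For $0\le k<n$ and $s\le d_n$, let

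$$f_k(s)=\min\{\|z-o\|^2:z\in K_k,\ \langle u_n,x_n-z\rangle\ge s\},\qquad f=f_{n-1}.$$

These functions are finite, convex and nondecreasing, and $f_k\le f$. Moreover, $f(0)=\tau_n$, $f(d_n)=\tau_{n+1}$, and $f(s)>\tau_n$ for $s>0$.

Let $s\in(0,d_n)$ be a point of differentiability of $f$. Put $\tau=f(s)$, and let $x$ be the corresponding minimizer. Let $k$ be the largest index in $\{1,\dots,n-1\}$ with $\langle u_k,x_k-x\rangle=d_k$, and put $k=0$ if there is none. The cuts $k+1,\dots,n-1$ are inactive at $x$, so convexity gives $f_k(s)=\tau$. Since $x_{k+1}\in K_k$, we also have $\langle u_k,x_{k+1}-x\rangle\le0$.

Put $s_0=\langle u_n,x_n-x_{k+1}\rangle$. Because $x_{k+1}=P_{K_k}o$ and $\tau_{k+1}<\tau$, we have $s_0<s$ and $f_k(s_0)=\tau_{k+1}$. By (2.1),

$$s-s_0\le\langle u_n,x_{k+1}-x\rangle\le\langle u_n-u_k,x_{k+1}-x\rangle\le\|u_n-u_k\|\sqrt{\tau-\tau_{k+1}}.$$

The convex function $f_k$ touches $f$ from below at $s$. Therefore

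$$f'(s)\ge\frac{\tau-\tau_{k+1}}{s-s_0}\ge\frac{\sqrt{\tau-\tau_{k+1}}}{\|u_n-u_k\|}.$$

Define $\chi_j(\tau)=\sqrt{\Delta_j/(\tau-\tau_{j+1})}$ when $0<\tau-\tau_{j+1}<\Delta_j$, and $\chi_j(\tau)=0$ otherwise. By (2.4),

$$1\le Mf'(s)\Big(2+\sqrt{\frac{\Delta_n}{\tau-\tau_n}}+\sum_{j=0}^{N-1}\chi_j(\tau)\Big),\qquad \tau=f(s).$$

Integrating over $s\in(0,d_n)$ yields

$$d_n\le4M\Delta_n+M\sum_{j=0}^{N-1}\int_{\tau_n}^{\tau_{n+1}}\chi_j(\tau)\,d\tau.$$

The integral of $\chi_j$ over $[\tau_1,\tau_{N+1}]$ is at most $2\Delta_j$ for $j\ge1$, and at most $2\sqrt{\Delta_0\omega}$ for $j=0$. Summing over $n$ proves the lemma. ∎

We also need two classical results.

**Lemma 2.5** (Kirszbraun–Valentine [12]). *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

**Lemma 2.6** (Hilbert's inequality; see [13]). *The matrix with entries $1/(k-j)$ for $j\ne k$ and zero diagonal defines an operator of norm at most $\pi$ on $\ell^2$.*

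## 3 Results and proofs

In the first two counterexamples we identify a closed subspace of $H$ with $\mathbb R\times\ell^2$. We write its points as $(h,\xi)$, put $w=(1,0)$, and identify $\xi$ with $(0,\xi)$.

**Theorem 3.1.**

(i) *If $\sum\lambda_n^2=\infty$, then (1.2) solves every problem with $\gamma_n+c_n=o(\lambda_n^2)$.*

(ii) *Let $H$ be infinite-dimensional, and let $\{\lambda_n\}$ be nonincreasing with $\sum\lambda_n^2<\infty$. For any admissible $\{\alpha_n\}$ and $\{\beta_n\}$, there is a problem with nonexpansive $S$ for which the iterates of (1.2) converge to a point outside $\Omega$.*

*Proof of (i).* We first repeat the argument of [5] that $\Gamma_0\subset C_n$. For $p\in\Gamma_0$, the extragradient inequality [5, (3.5)], which needs only $\lambda_nL\le1$, gives $\|t_n-p\|\le\|x_n-p\|$. Expanding the squared norm of a convex combination and using (1.1), we obtain

$$\|z_n-p\|^2\le\|x_n-p\|^2-(\alpha_n-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2+\hat\beta_n(\gamma_n\|x_n-p\|^2+c_n).$$

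The last term is at most $\theta_n$, since $\|x_n-p\|^2\le(1+r_0^2)(1+\|x_n-x_1\|^2)$. Each cut is an affine inequality in $z$, so Lemma 2.1 applies. Thus $x_n\to x^*$ and $\inf_n\hat\beta_n>0$.

From $x_{n+1}\in C_n$ we get

$$\|z_n-x_{n+1}\|^2+(a-\kappa)\hat\beta_n\|t_n-S^nt_n\|^2\le\Delta_n+\theta_n.$$

Furthermore,

$$(\alpha_n+\hat\beta_n)(t_n-x_n)=z_n-x_n+\hat\beta_n(t_n-S^nt_n),\qquad \|t_n-y_n\|\le(1-a)\|x_n-y_n\|.$$

Hence $\|t_n-S^nt_n\|^2$, $\|t_n-x_n\|^2$ and $\|x_n-y_n\|^2$ are all $O(\Delta_n+\theta_n)$. Lemma 2.2 gives $x^*\in F(S)$. If $x^*\notin\Omega$, Lemma 2.3 gives $\lambda_n^2\le O(\Delta_n)+o(\lambda_n^2)$. Then $\sum\lambda_n^2<\infty$ by (2.2), a contradiction. ∎

*Proof of (ii).* We prescribe the values seen by the algorithm and construct $A$ and $S$ afterwards. As in lower bounds for first-order methods [14], each late iteration introduces a new coordinate. The proof has five steps.

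*Step 1. The prescribed iteration.* Put

$$\sigma=b/4,\qquad\varepsilon=\sigma^2/12,\qquad\eta=\varepsilon^2/4.$$

Choose $\delta>0$ so that $\mu_n=\delta\lambda_n$ satisfies $\sum\mu_n^2\le(\sigma\eta/16)^2$. Let $C=\{(h,\xi):\xi(k)\ge0\ \forall k\}$ and $x_1=0$. Given $x_n=(h_n,\xi_n)$, define

$$g_n=(1-h_n-\mu_n)_+,\qquad\Lambda_n=\mu_n+g_n=\max\{\mu_n,1-h_n\},$$

$$\zeta_n=(\alpha_n+\hat\beta_n)\mu_n+\hat\beta_ng_n,\qquad\rho_n=\varepsilon\zeta_n/\hat\beta_n.$$

Let $N$ be the first index with $h_N\ge1-\eta$. Put $f_n=0$ for $n<N$, $f_N=e_N$, and $f_n=e_n-e_{n-1}$ for $n>N$.

Run (1.2) with $\kappa=\theta_n=0$, with $y_n=t_n=x_n+\mu_nw$, and with $S^nt_n$ replaced by

$$\bar t_n=t_n+q_n,\qquad q_n=g_nw+\rho_nf_n.$$

Then $z_n-x_n=\zeta_n(w+\varepsilon f_n)$, and the $n$th cut is

$$h-h_n+\varepsilon\langle f_n,\xi-\xi_n\rangle\ge D_n,\tag{3.1}$$

where

$$D_n=\frac{\zeta_n}{2}+\frac{\alpha_n\hat\beta_ng_n^2}{2\zeta_n}+\frac{\varepsilon^2\|f_n\|^2\zeta_n(\alpha_n+\hat\beta_n)}{2\hat\beta_n}.$$

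Each $C_n$ contains $(h,0)$ for large $h$, so the iteration is well defined.

Since $\hat\beta_ng_n\le\zeta_n$, the first two terms of $D_n$ sum to at most $(\zeta_n+\alpha_ng_n)/2\le\Lambda_n/2$. Whenever $\|x_n\|^2\le3$, we have $\hat\beta_n\ge\sigma$ and $\sigma\Lambda_n\le\zeta_n\le\Lambda_n$. In that case

$$\sigma\Lambda_n/2\le D_n\le\Lambda_n,\qquad\rho_n\le\sigma\Lambda_n/12.\tag{3.2}$$

For $n<N$ we have $x_{n+1}=(h_n+D_n,0)$, $\Lambda_n=1-h_n>\eta$ and $\sigma\Lambda_n/2\le D_n\le\Lambda_n/2$. Consequently $2\le N<\infty$, and

$$\eta/2<\Lambda_N=1-h_N\le\eta,\qquad\mu_1\le\sigma\Lambda_N/8.\tag{3.3}$$

*Step 2. The sequence $\{h_n\}$ is nondecreasing, and $\|x_n\|^2\le3$ for all $n$.*

Put $\varphi_k=0$ for $k<N$, and

$$\varphi_k(h)=\big(\varphi_{k-1}(h)-\varphi_{k-1}(h_k)+(D_k+h_k-h)/\varepsilon\big)_+,\qquad k\ge N.$$

These functions are nonincreasing and satisfy

$$\varphi_k(h+t)\le(\varphi_k(h)-t/\varepsilon)_+,\qquad t\ge0.\tag{3.4}$$

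We show by induction that $\xi_n=\sum_{k<n}\varphi_k(h_n)e_k$. Suppose this holds up to some $n\ge N$. By (3.1), for each $h\ge h_N$ the set $\{\xi:(h,\xi)\in C_n\}$ has the coordinatewise least element $\sum_{k\le n}\varphi_k(h)e_k$. This proves the formula for $n+1$. It also shows that $h_{n+1}$ is the unique minimizer of

$$h^2+\sum_{k\le n}\varphi_k(h)^2,\qquad h\ge h_N.$$

Adding the nonincreasing term $\varphi_n^2$ cannot move the minimizer to the left. Hence $h_{n+1}\ge h_n$, and $\{\Lambda_n\}$ is nonincreasing.

Let $n\ge N$. By (3.4), $(h_n+\varepsilon\|\xi_n\|,0)\in C_{n-1}$. Testing (2.1) with this point gives $\|\xi_n\|\le\varepsilon h_n$. The earlier cuts do not involve the $n$th coordinate, so

$$x_n+(D_n/\varepsilon)e_n\in C_n,\qquad\text{and hence}\qquad\Delta_n\le D_n^2/\varepsilon^2.\tag{3.5}$$

Suppose that $\|x_k\|^2\le3$ for $k\le n$, and let $j\le n$ be the last index with $h_j<1$. Then $j\ge N$, $\Lambda_j\le\eta$, and $\Lambda_k=\mu_k$ for $j<k\le n$. By (3.2) and (3.5),

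$$\|x_{n+1}\|^2\le1+\varepsilon^2+\varepsilon^{-2}\Big(\eta^2+\sum_k\mu_k^2\Big)\le3.$$

This completes the induction. In particular, (3.2) holds for every $n$.

*Step 3. For $n\ge N$, the coordinate $s_n=\xi_{n+1}(n)$ satisfies*

$$s_n\ge D_n/(18\varepsilon)\ge\Lambda_n.\tag{3.6}$$

Put $v=x_{n+1}-x_n$. Then $\langle x_n,v\rangle\le\Delta_n/2$ and $\|v\|\le\sqrt{\Delta_n}\le\eta/\varepsilon=\varepsilon/4$. Since $h_n\ge1/2$, inequality (3.1) gives

$$D_n\le\frac{\langle x_n,v\rangle}{h_n}+\Big\langle\varepsilon f_n-\frac{\xi_n}{h_n},v\Big\rangle\le\Delta_n+(\sqrt2+1)\varepsilon\sqrt{\Delta_n}\le3\varepsilon\sqrt{\Delta_n}.$$

Testing (2.1) at $x_{n+1}$ with the point in (3.5), we obtain

$$\frac{s_nD_n}{\varepsilon}\ge\langle x_{n+1},v\rangle\ge\frac{\Delta_n}{2}\ge\frac{D_n^2}{18\varepsilon^2}.$$

Finally, $D_n/(18\varepsilon)\ge\Lambda_n/(3\sigma)\ge\Lambda_n$ by (3.2).

*Step 4. Let $F$ be the closed convex hull of the points $\bar t_m$ and the ray $\{(h,0):h\ge1\}$. Then $F\subset C$, and $\bar t_n=P_Ft_n$ for $n\ne N$.*

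The inclusion follows from $\rho_n\le s_{n-1}$ for $n>N$.

Fix $n>N$. If $m<n$, then $\langle f_n,\xi_m-\xi_n\rangle=s_{n-1}\ge\Lambda_{n-1}$. If $m>n$, then

$$\langle f_n,\xi_m-\xi_n\rangle\ge\min\{s_{n-1},D_n/(2\varepsilon)\}\ge\Lambda_n.$$

When $h_m-h_n\le D_n/2$, this follows from (3.1). Otherwise it follows from (3.4), since the left side is at least $\varphi_{n-1}(h_n)-\varphi_{n-1}(h_m)$.

For $m\ne n$, the product $\langle f_n,f_m\rangle$ equals $-1$ if $|m-n|=1$ and vanishes otherwise. Thus (3.2) gives

$$\langle f_n,\bar t_m-\bar t_n\rangle=\langle f_n,\xi_m-\xi_n\rangle+\rho_m\langle f_n,f_m\rangle-2\rho_n\ge0.$$

The case $\bar t_1=(1,0)$ also covers the ray. Hence $\langle f_n,z-\bar t_n\rangle\ge0$ for all $z\in F$, and this is trivial for $n<N$.

Every point of $F$ has first coordinate at least $1$, and $\bar t_n$ has first coordinate $1$ whenever $g_n>0$. Therefore $\langle q_n,z-\bar t_n\rangle\ge0$ for all $z\in F$ and $n\ne N$, which proves the assertion.

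*Step 5. The prescribed values come from a problem.*

Define $T=P_F$ on $F\cup\{t_m:m\ne N\}$, and put $Tt_N=\bar t_N=(1,\rho_Ne_N)$. To see that $T$ is well defined and nonexpansive, take $v\in F\cup\{t_m:m\ne N\}$ and put $q=Tv-v$. Then

$$\begin{aligned}\|t_N-v\|^2-\|\bar t_N-Tv\|^2&=2\langle q_N,Tv-\bar t_N\rangle+2\langle q,\bar t_N-Tv\rangle+\|q_N-q\|^2\\&\ge2\rho_N\big(\langle Tv,e_N\rangle-\rho_N\big)+\langle q_N-q,w\rangle^2.\end{aligned}$$

By (3.2), the right side is nonnegative if either

$$|\langle q_N-q,w\rangle|\ge\sigma\Lambda_N/8\qquad\text{or}\qquad\langle Tv,e_N\rangle\ge\rho_N.$$

There are three cases.

- If $v\in F$, the first alternative holds because $q=0$ and $g_N\ge\Lambda_N/2$.
- If $v=t_m$ and $|h_m-h_N|\ge\sigma\Lambda_N/4$, then (3.3) gives $|g_m-g_N|\ge\sigma\Lambda_N/8$. This covers all $m<N$, since $D_{N-1}\ge\sigma\Lambda_N/2$.
- For the remaining $m>N$ we have $h_m-h_N<D_N/2$. By (3.1) and (3.6), $\xi_m(N)\ge\Lambda_N$. Hence $\langle\bar t_m,e_N\rangle\ge\Lambda_N-\rho_m\ge\rho_N$.

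Extend $T$ by Lemma 2.5, and put $S=P_FT|_C$. This is a nonexpansive retraction onto $F$. Thus $F(S)=F$ and $S^nt_n=St_n=\bar t_n$.

Finally, put $R=2+\delta/L$ and

$$A(h,\xi)=-\min\{\delta,L(R-h)_+\}\,w.$$

This mapping is monotone and $L$-Lipschitz, and $\Omega=\{(h,\xi)\in C:h\ge R\}$. Since $(R,0)\in\Gamma$, we may take $r_0=R$. We have $h_n+\mu_n\le2$, and $A=-\delta w$ wherever $h\le2$. So (1.2) generates exactly the prescribed sequence. Its limit has norm at most $\sqrt3<R$, and therefore lies outside $\Omega$. ∎

**Remark 3.2.** In Theorem 3.1(i), $o(\lambda_n^2)$ cannot be replaced by $O(\lambda_n^2)$. Take $C=\mathbb R$, $S=I$, $\kappa=\gamma_n=0$ and $c_n=\lambda_n^2$, and suppose that $|A|\le\sqrt b$. Then $\|z_n-x_n\|^2\le\theta_n$, so the iterates never leave $x_1$, whether or not $x_1\in\Omega$.

Separating the two cuts allows much smaller steps.

**Theorem 3.3.** *Let $E=\mathbb N$.*

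(i) *If $\sum\lambda_n/\log(n+1)=\infty$, then (1.3) solves every problem.*

(ii) *Let $H$ be infinite-dimensional, and let $\{\lambda_n\}$ be nonincreasing with $\sum\lambda_n/\log(n+1)<\infty$. There is a problem with affine $A$ and nonexpansive $S$ for which the iterates of (1.3) converge to a point outside $\Omega$.*

*Proof of (i).* We proceed in two steps.

*Step 1. The iterates converge to some $x^*\in F(S)$.* This step applies to every $E$ containing infinitely many pairs of consecutive integers.

For $p\in\Gamma_0$, monotonicity gives $\langle Ay_n,y_n-p\rangle\ge\langle Ap,y_n-p\rangle\ge0$, and (1.1) gives $p\in W_n$. Thus Lemma 2.1 applies. For $n\in E$, the inclusion $x_{n+1}\in W_n$ implies

$$(1-\kappa)\|x_n-S^nx_n\|^2\le2\|x_n-S^nx_n\|\sqrt{\Delta_n}+\vartheta_n.$$

Hence $\|x_n-S^nx_n\|\to0$ along $E$, and Lemma 2.2 applies.

*Step 2. The limit belongs to $\Omega$.* Suppose not, and put $d_n=\langle Ay_n,x_n-y_n\rangle$. By Lemma 2.3 and $x_{n+1}\in V_n$, for all large $n$,

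$$\langle Ay_n,x_n-x_{n+1}\rangle\ge d_n\ge ac_*\|x_n-y_n\|\ge ac_*^2\lambda_n.\tag{3.7}$$

Let $Z(n,m)=\langle Ax_n,x_n-x_m\rangle$. These numbers are bounded, say by $Z_*$. For large $n$, (3.7) gives

$$Z(n,n+1)\ge d_n-L\|x_n-y_n\|\sqrt{\Delta_n}\ge ac_*^2\lambda_n/2.$$

For $n<k<m$, (2.2) gives

$$Z(n,k)+Z(k,m)-Z(n,m)=\langle Ax_k-Ax_n,x_k-x_m\rangle\le\frac L2(\tau_m-\tau_n).$$

By bisection and induction on $i$, it follows that

$$\sum_{k=n}^{m-1}Z(k,k+1)\le Z(n,m)+\frac{Li}{2}(\tau_m-\tau_n)\qquad\text{if }0<m-n\le2^i.$$

Apply this between $n_j=2^{2^j}$ and $n_{j+1}$, with $i=2^{j+1}$. In that range $\log_2(k+1)\ge2^j$. So, for large $j$,

$$\frac{ac_*^2}{2}\sum_{n_j\le k<n_{j+1}}\frac{\lambda_k}{\log_2(k+1)}\le2^{-j}Z_*+L(\tau_{n_{j+1}}-\tau_{n_j}).$$

The right side is summable in $j$, contrary to the hypothesis. ∎

*Proof of (ii).* Put

$$\Sigma=\sum_n\frac{\lambda_n}{\log(n+1)},\qquad s_n=\sqrt{\frac{\lambda_n}{\Sigma\log(n+1)}}\quad(n\ge1),\qquad\nu=\min\Big\{\frac L7,\frac1{200\Sigma}\Big\}.$$

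The sequence $\{s_n\}_{n\ge1}$ is nonincreasing, and $\sum_{n\ge1}s_n^2=1$. Choose $0<\delta\le\nu/2$ so that $s_0=\delta\lambda_1\le s_1/8$.

Index the coordinates of $\ell^2$ from $0$, let $C=\{(h,\xi):h\ge0\}$, and put

$$x_1=p_1=0,\qquad p_n=\sum_{k=0}^{n-1}s_ke_k\quad(n\ge2),\qquad p=\sum_{k\ge0}s_ke_k.$$

We arrange, in three steps, that $x_n=p_n$ for all $n$.

*Step 1. The mapping $A$.* Define

$$Je_0=0,\qquad Je_k=\sum_{j\ge1,\,j\ne k}\frac{e_j}{k-j}\quad(k\ge1).$$

Then $J$ is skew-adjoint, and $\|J\|\le\pi$ by Lemma 2.6. Put $u=\nu Jp-\delta e_0$, which is nonzero, and

$$A(h,\xi)=\big(\langle u,\xi-p\rangle,\ \nu J\xi-\delta e_0-hu\big).$$

The linear part of $A$ is skew-adjoint, with norm at most $\pi\nu+\|u\|\le7\nu$. So $A$ is monotone and $L$-Lipschitz. We have $A(1,p)=0$ and $Ap=u$. Since $p-u\in C$, it follows that $p\notin\Omega$. Also, $\|Ap_n\|\le7\sqrt2\,\nu\le10\nu$ for $n\ge2$.

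Let $y_n$ and $V_n$ be computed from $p_n$. Since $Ap_1=(\delta s_0,-\delta e_0)$, we get $y_1=s_0e_0$ and $Ay_1=-\delta e_0$. Thus the cut $V_1$ is

$$\xi(0)\ge s_0.\tag{3.8}$$

For $2\le n<m$, skew-adjointness gives

$$\langle Ay_n,p_m-y_n\rangle=\langle Ap_m,p_m-y_n\rangle=\langle Ap_n,p_m-p_n\rangle+\langle Ap_m,p_n-y_n\rangle.$$

The last term is at most $100\nu^2\lambda_n$, because $\|p_n-y_n\|\le\lambda_n\|Ap_n\|$. The preceding term equals

$$-\nu\sum_{k=1}^{n-1}\sum_{j=n}^{m-1}\frac{s_ks_j}{j-k}\le-\nu s_n^2\log n\le-\frac{\nu\lambda_n}{2\Sigma}.$$

By the choice of $\nu$, their sum is nonpositive. Together with (3.8), this shows that $p_m\in V_n$ whenever $m>n\ge1$.

*Step 2. The mapping $S$.* Put $\bar s_n=\|p_{n+1}-p_n\|$. This sequence is nonincreasing, and $\bar s_n=s_n$ for $n\ge2$. Consider the circular arcs

$$G_n(\phi)=p_{n+1}-\bar s_n(\cos\phi\,e_n+\sin\phi\,e_{n-1}).$$

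Then $p_n=G_n(\phi_n)$, where $\phi_1=\arctan(s_0/s_1)\le1/8$ and $\phi_n=0$ for $n\ge2$. Define

$$Tp=p,\qquad TG_n(\phi)=G_n\Big(\phi+\frac1{8n}\Big),\qquad0\le\phi\le\frac18.$$

This assignment preserves distances within each arc and distances to $p$. For $n<m$,

$$\|G_m(\psi)-G_n(\phi)\|^2=\sum_{k=n}^{m-1}\bar s_k^2+2s_m^2(1-\cos\psi)-2s_m\bar s_{m-1}\,\chi\sin\psi,$$

where $\chi=\cos\phi$ if $m=n+1$, and $\chi=1$ otherwise.

Increase $\phi$ and $\psi$ at the rates $1/n$ and $1/m$ for a time $1/8$. Both angles stay in $[0,1/4]$. The derivative of the squared distance is at most

$$\frac{2s_m\bar s_{m-1}}m\big(\sin\psi+2\sin\phi\sin\psi-\cos\phi\cos\psi\big)\le\frac{2s_m\bar s_{m-1}}m\Big(\frac14+\frac18-\frac{15}{16}\Big)<0.$$

So $T$ is well defined and nonexpansive. Extend it to $\ell^2$ by Lemma 2.5, and put $S(h,\xi)=(h,T\xi)$. Then $(1,p)\in\Gamma$, and we may take $r_0=2$.

*Step 3. The iterates.* We have $S^np_n=G_n(\phi_n+1/8)$. The points $p_n$ and $S^np_n$ are equidistant from $p_{n+1}$. Hence the cut $W_n$ computed from $p_n$ is $\langle S^np_n-p_n,z-p_{n+1}\rangle\ge0$. It has the form

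$$\xi(n)-s_n\ge\eta_n\big(\xi(n-1)-s_{n-1}\big),\qquad\eta_n>0.\tag{3.9}$$

Suppose that $x_k=p_k$ for $k\le n$. By Step 1 and (3.9), $p_{n+1}\in C_n$. By (3.8) and (3.9), every point of $C_n$ satisfies $\xi(k)\ge s_k$ for $0\le k\le n$. Hence $x_{n+1}=p_{n+1}$. It follows that $x_n\to p\notin\Omega$. ∎

In this example the cuts $W_n$ force a path that satisfies every later cut $V_n$ automatically. Suspending them from time to time removes the logarithm.

**Theorem 3.4.**

(i) *Suppose that $E$ contains infinitely many pairs of consecutive integers, and that $\mathbb N\setminus E$ contains infinitely many disjoint finite intervals $I_j$ with $\sum_{n\in I_j}\lambda_n\ge1$. Then (1.3) solves every problem. Such a set $E$, depending only on the steps, exists whenever $\sum\lambda_n=\infty$.*

(ii) *If $\sum\lambda_n<\infty$, there is a one-dimensional problem that (1.3) does not solve for any $E$.*

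*Proof.* (i) Step 1 in the proof of Theorem 3.3(i) gives $x_n\to x^*\in F(S)$. Suppose that $x^*\notin\Omega$, and put $U=\sup_n\|Ay_n\|<\infty$. By (3.7), $ac_*\|x_n-y_n\|\le U\sqrt{\Delta_n}$ for large $n$. So, for all large $k<n$,

$$\|Ay_n-Ay_k\|\le M\sqrt{\tau_{n+1}-\tau_k},\qquad M=L\Big(1+\frac{2U}{ac_*}\Big).$$

On $I_j$, the only new cuts are $\langle Ay_n,x_n-z\rangle\ge d_n$. For large $j$, apply Lemma 2.4 to this interval, with $K_0=C_{\min I_j-1}$, $u_n=Ay_n$, and $o$ equal to the starting point of the algorithm. Writing $\omega_j=\sum_{n\in I_j}\Delta_n$, we obtain

$$ac_*^2\le\sum_{n\in I_j}d_n\le2U\sqrt{\omega_j}+6M\omega_j.$$

This is impossible, because $\omega_j\to0$ by (2.2).

If $\sum\lambda_n=\infty$, choose successive intervals with step sum at least $1$, leave two integers between each interval and the next, and let $E$ consist of those integers.

(ii) Take $C=\mathbb R$, $S=I$, $x_1=0$ and $Ax=-\min\{1,L(R-x)_+\}$, where $r_0=R=\sum\lambda_n+1/L$. Then $x_{n+1}=\lambda_1+\dots+\lambda_n$, whereas $\Omega=[R,\infty)$. ∎

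**Corollary 3.5.** *Let $S=I$ and $\sum\lambda_n=\infty$. Then (1.3) solves the problem for every $E$. If $C=H$, so does (1.2).*

*Proof.* Here $W_n=H$ for all $n$, so (1.3) does not depend on $E$, and Theorem 3.4 applies.

If $C=H$, the cut in (1.2) is

$$\langle Ay_n,x_n-z\rangle\ge d_n:=\tfrac12(\alpha_n+\hat\beta_n)\lambda_n\|Ay_n\|^2.$$

Since $\|Ay_n\|\ge a\|Ax_n\|$, we have $d_n\ge a^3\|x_n-y_n\|^2/(2\lambda_n)$. If the limit were outside $\Omega$, then (3.7) would hold with $a^3/2$ in place of $a$. The proof of Theorem 3.4(i) then gives the same contradiction. ∎

**Remark 3.6.** The three thresholds are distinct. Let $H$ be infinite-dimensional and let $\lambda>0$ be small.

1. The steps $\lambda/\sqrt n$ suffice for (1.2) when $\gamma_n+c_n=o(1/n)$. The steps $\lambda n^{-s}$ with $s>1/2$ do not.
2. The harmonic steps $\lambda/n$ suffice for (1.3) with $E=\mathbb N$.
3. The steps $\lambda/(n\log(n+1))$ can fail when $E=\mathbb N$, but always succeed with $E$ as in Theorem 3.4. Thus imposing additional valid cuts can destroy convergence to a solution.

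**Remark 3.7.** The necessity statements in Theorems 3.1 and 3.3 use both infinite dimension and monotonicity of the steps. We do not determine the exact conditions without these assumptions. Nor do we determine the threshold for (1.2) on the subclass with $S=I$ and $C\ne H$.
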